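\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ach}{\mathcal{F}}
\newcommand{\HR}{\mathit{HR}}
\newcommand{\FR}{\mathit{FR}}
\newcommand{\MR}{\mathit{MR}}
\newcommand{\FMR}{\mathit{FMR}}
\newcommand{\Obj}{\mathit{Obj}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{One Inequality for the Memory Hierarchy\\
of Multi-Agent Steady-State Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent steady-state synthesis, independent agents must visit the
vertices of a graph with prescribed long-run frequencies. Jon\'a\v{s},
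Ku\v{c}era, K\r{u}r, and Ma\v{c}\'ak proved that full memoryless,
memoryless, bounded-memory, and general strategy profiles form a strict
hierarchy, even up to approximation. Their proof treats three graphs by
three separate arguments.

We derive the whole hierarchy from one quadratic inequality on a graph with
two vertices. The same few lines separate $m$ from $m+1$ memory states for
every $m$ and for any number $k\geq 2$ of agents. A three-vertex variant
handles objectives that consist of lower bounds only. We also give short
reductions for the \NP- and \PSPACE-hardness of the synthesis problem.
\end{abstract}

\section{Introduction}

A steady-state objective prescribes how often, in the long run, each vertex
of a Markov decision process (MDP) should be visited. A single agent in a
strongly connected MDP gains almost nothing from memory, since whatever it
can achieve is approximated by memoryless strategies that use every edge.
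Jon\'a\v{s} et al.~\cite[Theorem~1]{JKKM} showed that this fails for two
independent agents. In the notation recalled below, their \emph{hierarchy
theorem} provides strongly connected graphs $D_1,D_2,D_3$ with
\begin{gather*}
\FMR(D_1,2)\prec\MR(D_1,2),\qquad \MR(D_2,2)\prec\FR_2(D_2,2),\\
\FR_m(D_3,2)\prec\HR(D_3,2)\quad\text{for all } m\geq 1 .
\end{gather*}
The first separation is easy. The second is proved in~\cite{JKKM} by
refuting a system of quadratic inequalities. The third takes most of the
work. It builds an infinite-memory profile, finds a vertex heavily used by
both agents of any approximating profile, finds short cycles above that
vertex, propagates a mass estimate through the cyclic classes, and finally
bounds the frequency of collisions from below.

\paragraph{Our contribution}
The main result is a new proof of the hierarchy theorem. We complement it
with new proofs of the hardness theorem of the same paper.
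\smallskip

\noindent
\emph{\bfseries I.~The hierarchy.}
\emph{I(a). One inequality gives all separations.} On a graph with two
vertices $a$ and $b$, the vertex $a$ is empty only when all agents are at
$b$ simultaneously. Independent agents can arrange such coincidences only
through their periods, and bounded memory bounds the periods. As a result,
every frequency vector $\nu$ achievable with $m$ memory states satisfies
\[
   1-\nu(a)\ \leq\ (m+1)\,\nu(b)^2 .
\]
Full memoryless profiles satisfy this with $m=0$. Agents that repeat the
walk $a^{m+1}b$ in lockstep violate it, and they need just $m+1$ memory
states (Theorem~\ref{thm-main}). Only textbook facts about finite Markov
chains are used.

\emph{I(b). The separations persist for lower-bound objectives.} The
examples of~\cite{JKKM} have a property beyond the statement of their
theorem: the weaker profiles fail even if they are allowed to exceed the
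target frequencies. We obtain this property for every level of the
hierarchy by adding one vertex (Theorem~\ref{thm-lower}).
\smallskip

\noindent
\emph{\bfseries II.~Hardness.} We reprove \cite[Theorem~2]{JKKM} as
Theorem~\ref{thm-hard}. For \NP-hardness we reduce \textsc{Partition} to a
star. This covers every memory bound at once, whereas~\cite{JKKM} writes out
only the memoryless cases. Our reduction needs the usual binary encoding of
rationals; theirs uses only polynomially bounded numbers, which is not part
of the theorem. For \PSPACE-hardness we start directly from
\textsc{Periodic Sat}. The other results of~\cite{JKKM} (hardness of
evaluation, the upper bound, and the algorithm) are not considered here.

\paragraph{Related work}
Single-agent steady-state control is studied in~\cite{ABHH}, and the more
general multiple mean-payoff objectives in~\cite{BBCFK}. The multi-agent
problem is due to~\cite{JKKM}, which contains the only earlier proofs of the
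two theorems that we know of. A comment in the arXiv source of that paper
asserts, without proof, that $m$ and $m+1$ memory states can be separated on
graphs depending on~$m$. For expected hitting times, such a separation is
given in~\cite[Theorem~4]{MSSP}.

Several ingredients come from~\cite{JKKM}. Our two-vertex graph is
their~$D_1$, used there for the first separation only, and our three-vertex
graph is their~$D_2$ with two more edges. They also pass to bottom
components, average over cyclic classes, and use nearly tight objectives to
exclude collisions. Our estimate~\eqref{eq-slow} in the \NP-hardness proof
is a short form of their propagation argument for~$D_3$. Their
\PSPACE-hardness proof, like ours, extracts a long interval in which the
required colors are always occupied. It rests on the hardness of cyclic UAV
routing, which Ho and Ouaknine~\cite{HO} derived from \textsc{Periodic Sat}
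by an elaborate gadget construction. We do not need that step.

\section{The Model}
\label{sec-model}

We use the definitions of~\cite{JKKM}. All our examples are graphs, that is,
MDPs with no stochastic vertices, so we describe only this case.

\paragraph{Markov chains}
We need two standard facts about finite Markov chains
\cite[Chapter~1]{Norris}. First, such a chain almost surely enters a bottom
strongly connected component (BSCC), on which it is irreducible. Second,
consider an irreducible chain of period $d$ with a fixed initial state. Its
states split into $d$ non-empty \emph{cyclic classes}, which are visited in
cyclic order. For every~$t$, its distribution at time $t+jd$ converges as
$j\to\infty$.

\paragraph{Strategies}
Let $D=(V,E)$ be a finite directed graph in which each vertex has a
successor. A general (HR) strategy fixes an initial vertex and chooses each
next edge at random, depending on the history. A strategy with $m\geq1$
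memory states (FR$_m$) is a Markov chain on $V\times\{1,\dots,m\}$ with a
fixed initial state, whose transitions project to edges of~$D$. Memoryless
(MR) means FR$_1$. An MR strategy is \emph{full} (FMR) if it gives every
edge positive probability. It is convenient to \emph{write FR$_0$ for FMR}.

\paragraph{Strategy profiles and objectives}
A \emph{profile} consists of $k$ strategies, executed independently by $k$
agents. The vertices carry colors, and a color is \emph{occupied} at a given
time if some agent is at a vertex of that color. Unless stated otherwise,
the coloring is \emph{trivial}: each vertex is its own color. A profile
\emph{achieves} $\nu$ if, almost surely, every color $c$ is occupied with
limit frequency $\nu(c)$. It \emph{satisfies} an objective $\Obj$ if it
achieves some $\nu\geq\Obj$.

\paragraph{Averages}
Suppose that an FR$_m$ profile for $k\geq2$ agents achieves~$\nu$. Some
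tuple of states, each lying in a BSCC, has positive probability at some
time. Conditioned on this event, the agents continue independently from
these states and still achieve~$\nu$. We may therefore assume, and always
do, that each agent follows an irreducible chain. (An FMR strategy on a
strongly connected graph is irreducible already.)

Let $X_t$ and $Y_t$ be the vertices of the first two agents at time~$t$, and
let $d$ be the period of the first agent's chain. Write
$\avg{f_t}=\lim_{N\to\infty}\frac1N\sum_{t<N}f_t$, and put
\[
  p_t(v)=\lim_{j\to\infty}\prob[X_{t+jd}=v],\qquad
  \alpha(v)=\avg{p_t(v)}=\frac{p_0(v)+\dots+p_{d-1}(v)}{d}.
\]
Thus $p_t$ is $d$-periodic and $\prob[X_t=v]=p_t(v)+o(1)$. Define $q_t$ and
$\beta$ in the same way for the second agent, using its own period. Bounded
convergence and independence give, respectively,
\begin{align}
 \nu(v)&=\avg{\prob[v\text{ is occupied at time }t]}
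        \ \geq\ \max\{\alpha(v),\beta(v)\}, \label{eq-nu}\\
 \chi(v)&:=\avg{\prob[X_t=Y_t=v]}=\avg{p_t(v)\,q_t(v)}. \label{eq-chi}
\end{align}

\section{Power and Complexity of Strategy Profiles}
\label{sec-results}

We write $\HR(D,k)$, $\FR_m(D,k)$, $\MR(D,k)$, and $\FMR(D,k)$ for the
classes of $k$-agent profiles on $D$, and $\Ach(A)$ for the set of vectors
achieved by a class~$A$. The relation $A\prec B$ means that
$\Ach(A)\subseteq\Ach(B)$ and some vector of $\Ach(B)$ lies outside the
closure of $\Ach(A)$. The inclusions below hold by definition, so only the
separating vectors have to be found.

\begin{figure}[t]\centering
\begin{tikzpicture}[>=stealth,thick,
   v/.style={circle,draw,minimum size=1.6em,inner sep=0pt}]
 \node[v] (a) at (0,0) {$a$};
 \node[v] (b) at (1.5,0) {$b$};
 \draw[->] (a) to[bend left] (b);
 \draw[->] (b) to[bend left] (a);
 \draw[->] (a) to[out=150,in=210,looseness=7] (a);
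 \node[v] (A) at (5,0.5) {$a$};
 \node[v] (B) at (7,0.5) {$b$};
 \node[v] (C) at (6,-0.7) {$c$};
 \draw[->] (A) to (B);
 \draw[->] (B) to (C);
 \draw[->] (A) to[bend left=15] (C);
 \draw[->] (C) to[bend left=15] (A);
 \draw[->] (A) to[out=150,in=210,looseness=7] (A);
 \draw[->] (B) to[out=30,in=-30,looseness=7] (B);
\end{tikzpicture}
\caption{Left: the graph $G$. Right: the graph $H$.}
\label{fig-graphs}
\end{figure}

Let $G$ have vertices $a,b$ and edges $a\to a$, $a\to b$, $b\to a$
(Fig.~\ref{fig-graphs}). The next theorem contains
\cite[Theorem~1]{JKKM}, with $D_1=D_2=D_3=G$.

\begin{theorem}\label{thm-main}
For every $k\geq2$,
\[
 \FMR(G,k)\prec\MR(G,k)\prec\FR_2(G,k)\prec\FR_3(G,k)\prec\cdots .
\]
Consequently, $\FR_m(G,k)\prec\HR(G,k)$ for all $m\geq1$.
\end{theorem}

The proof uses one observation: an agent with little memory cannot be at a
vertex much more often in one phase than it is on average.

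\begin{lemma}\label{lem-peak}
Consider an FR$_m$ profile, $m\geq0$, on a strongly connected graph with a
self-loop, and let $K=(|V|-1)m+1$. Then $p_t(v)\leq K\alpha(v)$ for all $t$
and~$v$.
\end{lemma}

\begin{proof}
The definition of $\alpha$ gives $p_t(v)\leq d\,\alpha(v)$. This settles the
case $d\leq K$, including $m=0$, where the self-loop forces $d=1$. Let
$d>K$. At most $K-1$ states have a vertex other than~$v$, so all but at most
$K-1$ cyclic classes consist solely of states with vertex~$v$. Hence
$\alpha(v)\geq1-(K-1)/d\geq1/K$, and $p_t(v)\leq1\leq K\alpha(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $m\geq0$, and let an FR$_m$ profile on $G$ achieve~$\nu$. Whenever $a$
is empty, the first two agents are both at~$b$. By \eqref{eq-nu},
\eqref{eq-chi}, and Lemma~\ref{lem-peak},
\[
  1-\nu(a)\ \leq\ \avg{p_t(b)\,q_t(b)}\ \leq\ (m+1)\,\alpha(b)\,\beta(b)
  \ \leq\ (m+1)\,\nu(b)^2 .
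\]
The inequality between the outer terms extends by continuity to the closure
of $\Ach(\FR_m(G,k))$.

Now let all agents repeat the walk $a^{m+1}b$ in lockstep. This is an
FR$_{m+1}$ profile, and it achieves the vector $\mu$ with
$1-\mu(a)=\mu(b)=\frac1{m+2}$. Since $\frac1{m+2}>\frac{m+1}{(m+2)^2}$, this
vector lies outside that closure.
\end{proof}

This completes the proof of the hierarchy theorem. The remaining results are
supplements, and their proofs are in the Appendix.

The agents in the last proof deliberately walk together, which is of no use
when only lower bounds are to be met. Lemma~\ref{lem-peak} applies equally
to agents that must take turns. Let $H$ have vertices $a,b,c$ and edges
$a\to a$, $a\to b$, $a\to c$, $b\to b$, $b\to c$, $c\to a$.

\begin{theorem}\label{thm-lower}
Let $n\geq1$ and $\mu=(1,\,1-\frac1n,\,\frac1n)$. For two agents on $H$,
some FR$_n$ profile achieves $\mu$, but no FR$_{n-1}$ profile achieves a
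vector $\nu$ with $\nu(v)\geq\mu(v)-\frac1{200n^2}$ for all~$v$.
\end{theorem}

Finally, we state the hardness theorem of~\cite{JKKM}.

\begin{theorem}\label{thm-hard}
The following holds for colored graphs with rational objectives.
\begin{itemize}
\item[(a)] It is \PSPACE-hard to decide whether some HR profile for a given
number of agents satisfies the objective. This remains so under the promise
that a satisfiable objective is satisfied by an FR$_m$ profile for some~$m$.
\item[(b)] For each of the classes FMR, MR, and FR$_m$ ($m\geq1$), it is
\NP-hard to decide whether some two-agent profile of that class satisfies
the objective. This remains so for strongly connected graphs with the
trivial coloring.
\end{itemize}
\end{theorem}

\section*{Conclusions}
The memory hierarchy for autonomous agents has a single cause: independent
agents can synchronize rare events only by means of long periods. It is
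already visible on two vertices, the smallest number for which any
separation is possible.

\appendix

\section{Remaining Proofs for Section~\ref{sec-results}}

For exactly two agents, inclusion--exclusion gives
\begin{equation}\label{eq-ie}
  \nu(v)=\alpha(v)+\beta(v)-\chi(v),
  \qquad\text{hence}\qquad \sum_v\chi(v)=2-\sum_v\nu(v).
\end{equation}

\subsection{A Proof of Theorem~\ref{thm-lower}}

Let both agents repeat the walk $a^nb^{n-1}c$, one of them $n$ steps ahead
of the other. This needs $n$ memory states. Exactly one agent is at $a$ at
any time, so they never meet and they achieve~$\mu$.

Put $\eps=\frac1{200n^2}$, and suppose that an FR$_{n-1}$ profile achieves
$\nu\geq\mu-\eps$. Lemma~\ref{lem-peak} applies with $K=2n-1$. Order the
agents so that $\alpha(c)\geq\beta(c)$. By~\eqref{eq-ie},
\[
  \tfrac1n-\eps\ \leq\ \alpha(c)+\beta(c)\ \leq\ 2-\nu(a)-\nu(b)
  \ \leq\ \tfrac1n+2\eps .
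\]
Therefore $\alpha(c)\geq\frac1{4n}$ and
$K\beta(c)\leq(2n-1)(\frac1{2n}+\eps)\leq1-\frac1{4n}$.

Call a time \emph{bad} if the number of agents at $a$ is not one. The
average probability of being bad is $1-\nu(a)+\chi(a)\leq\eps+3\eps$, again
by~\eqref{eq-ie}. If $X_t=c$, then $X_{t+1}=a$. So either $t$ or $t+1$ is
bad, or the second agent leaves $a$ in this step. By independence,
\[
 \prob[X_t=c]\ \leq\ \prob[t\text{ or }t+1\text{ is bad}]
   +\prob[X_t=c]\cdot\prob[Y_t=a,\ Y_{t+1}\neq a].
\]
The second agent leaves $a$ as often as it enters it, and it enters $a$ once
for each visit to~$c$. Thus the last factor has average $\beta(c)$.
Averaging and using Lemma~\ref{lem-peak}, we get
$\alpha(c)\leq8\eps+K\alpha(c)\beta(c)$. This gives the contradiction
\[
  \frac1{16n^2}\ \leq\ \alpha(c)\bigl(1-K\beta(c)\bigr)\ \leq\ 8\eps
  \ =\ \frac1{25n^2}.
\]

\subsection{A Proof of Theorem~\ref{thm-hard}\,(a)}

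An instance of \textsc{Periodic Sat} consists of clauses
$C_0,\dots,C_{k-1}$ over two blocks of $n$ Boolean variables. A
\emph{solution} is an infinite sequence $x^0,x^1,\ldots\in\{0,1\}^n$ such
that $C_i(x^j,x^{j+1})$ holds for all $i$ and~$j$. Deciding whether a
solution exists is \PSPACE-complete~\cite{Orlin} (see
\cite[Definition~2]{HO} for this formulation). We may assume that $k\geq2$
and that no clause is empty. By the pigeonhole principle, any $2^n+1$
consecutive assignments that respect the clauses yield a periodic solution.

We use one agent to check each clause, and a ring of $k$ colors to make all
agents read the same word.

\paragraph{The construction}
Encode an assignment by the marker $10000$, followed by $100$ or $1000$ for
each variable according to its value. An infinite binary word is
\emph{$i$-valid} if it encodes a sequence with $C_i(x^j,x^{j+1})$ for
all~$j$.

There is a deterministic automaton with $O(n)$ states that runs forever on
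exactly the $i$-valid words. It tracks its position in the code and blocks
on a malformed input. It also keeps two flags, which record whether a true
literal of $C_i$ has been seen for the pairs (previous, current) and
(current, next) of assignments. At the end of an assignment it blocks if the
first flag is unset. Otherwise it copies the second flag to the first and
clears the second. Initially, only the first flag is set.

The vertices of a graph $A_i$ are the transitions of this automaton that
occur in some infinite run from the initial state. Edges join consecutive
transitions. Each vertex thus \emph{reads} a bit. Every $i$-valid word is
read along an infinite path of $A_i$, and every finite path reads a factor
of an $i$-valid word. Color a vertex of $A_i$ that reads the bit $s$ by
$i+s\bmod k$. The instance is the disjoint union of $A_0,\dots,A_{k-1}$,
with $k$ agents and objective $1$ for each of the $k$ colors.

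\paragraph{From a solution to a profile}
Encode a periodic solution, and let agent $i$ read this word in~$A_i$. The
automaton is deterministic, so the agent's path is ultimately periodic and
needs only finite memory. All agents read the same bit at each time, so all
colors are always occupied.

\paragraph{From a profile to a solution}
If an HR profile satisfies the objective, then in some outcome every color
has frequency~$1$. That outcome has arbitrarily long intervals in which all
$k$ colors are occupied, each necessarily by exactly one agent. Fix such an
interval of length at least three.

Each $A_i$ uses two colors and so holds at most two agents. If $A_i$ held
none, color $i$ would have to be occupied throughout by agents reading $1$
in $A_{i-1}$. This is impossible, as each of them reads $1$ at most once in
three steps. So each $A_i$ holds exactly one agent. If the agent in $A_i$
reads~$1$, then the agent in $A_{i-1}$ must read $1$ to occupy color~$i$.
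Going around the ring, all agents read the same bit.

Hence there are arbitrarily long words that are factors of an $i$-valid word
for every~$i$. Four consecutive zeros occur only in the marker, so the
assignments between the markers of such a word do not depend on~$i$, and
they respect all clauses. Once there are $2^n+1$ of them, we have a
solution.

\subsection{A Proof of Theorem~\ref{thm-hard}\,(b)}

An instance of \textsc{Partition} consists of positive integers
$w_1,\dots,w_n\leq W$ with sum $2W$. Deciding whether some of them sum to
$W$ is \NP-complete~\cite{Karp}. Fix $m\geq1$. Take the star with hub $0$,
leaves $1,\dots,n$, and edges $0\to i$, $i\to i$, $i\to0$ for every
leaf~$i$. Put
\[
 \gamma=\frac1{4nW},\qquad \eps=\frac{\gamma^2}{2(n+1)m},\qquad
 \Obj(0)=0,\qquad \Obj(i)=(1-\eps)\frac{w_i}{W}.
\]
We show that a partition yields an FMR profile satisfying $\Obj$, and that
an FR$_m$ profile satisfying $\Obj$ yields a partition. This covers all
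three classes.

\paragraph{From a partition to a profile}
Give one part to each agent, and let $\delta=\eps/2$. An agent moves from a
leaf to the hub with probability~$\delta$. From the hub it moves to leaf $i$
with probability $\rho_i$, which is $(1-\delta)w_i/W$ in its own part and
$\delta w_i/W$ in the other part. This strategy is full, and its invariant
distribution gives leaf $i$ the mass $\rho_i/(1+\delta)$. On the agent's own
part this is at least $(1-2\delta)w_i/W=\Obj(i)$. Both chains are
irreducible and aperiodic, so their product is irreducible. By the ergodic
theorem the profile achieves a vector, and by~\eqref{eq-nu} this vector is
at least $\Obj$.

\paragraph{From a profile to a partition}
Let an FR$_m$ profile achieve $\nu\geq\Obj$. Summing the first identity
of~\eqref{eq-ie} over the leaves gives
$\alpha(0)+\beta(0)+\sum_{i\geq1}\chi(i)\leq2\eps$. A leaf $i$ can be
entered only from the hub, so for $0\leq s<d$,
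\[
  p_{t+s}(i)\ \leq\ p_t(i)+\sum_{r=0}^{d-1}p_{t+r}(0)
  \ =\ p_t(i)+d\,\alpha(0).
\]
Averaging over $s$ yields
\begin{equation}\label{eq-slow}
  \alpha(i)\ \leq\ p_t(i)+d\,\alpha(0).
\end{equation}
Multiply by $q_t(i)$ and average over~$t$. Since $d\leq(n+1)m$, we obtain
\[
  \alpha(i)\beta(i)\ \leq\ \chi(i)+d\,\alpha(0)\ \leq\ 2d\eps
  \ \leq\ \gamma^2 .
\]
Let $I$ be the set of leaves with $\beta(i)\leq\gamma$. All other leaves
have $\alpha(i)\leq\gamma$. For $i\in I$ we have
$w_i/W\leq\nu(i)+\eps\leq\alpha(i)+2\gamma$, and hence
$\sum_{i\in I}w_i\leq W(1+2n\gamma)=W+\frac12$. The same bound holds for the
other leaves, with $\beta$ in place of~$\alpha$. The two sums are integers
with total $2W$, so both equal~$W$.

\paragraph{Remark}
The proof in~\cite{JKKM} separates HR from all classes FR$_m$ by a single
vector, with a gap of order $1/m$. The argument just given recovers this as
well. The weights $(2,2,2)$ admit no partition, so no FR$_m$ profile on the
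three-leaf star gives every leaf frequency at least
$\frac23(1-\frac1{10368m})$. On the other hand, the growing stays
of~\cite{JKKM} give every leaf frequency $\frac23$: in round $r$, the agents
spend $r$ steps at the leaves $r$ and $r+1$ (modulo~$3$), respectively, and
then one step at the hub.

\end{document}
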